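# An Eikonal Bound for the Optimal Measures of the General Capacity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general capacity problem with constant data and a convolution kernel on an arbitrary compact subset of $\mathbb R^d$. The kernel is even and nonnegative, has integrable polynomial decay, and has a positive Fourier transform behaving like $\exp(-|\xi|^\beta)$ in a complex cone. Total positivity is not assumed. We prove that, at large distance $\rho$ from the boundary, both optimal slack functions are at most $\exp(-k^\beta)$ whenever $\int_1^k(\beta s^{\beta-1})^2ds\le(\kappa-\varepsilon)\rho$. Here $\kappa=\pi$ if $d\le2$ or $\beta=2$, and $\kappa=\kappa(d,\beta)>0$ otherwise. Consequently, for $\beta<1/2$ the optimal measures have smooth positive densities outside a boundary layer of fixed width. For $\beta>1/2$ they need at least $cL^{2\beta d/(2\beta-1)}$ support points on a body dilated by $L$. For the Poisson kernel on a ball of radius $L$, in any dimension, we prove matching bounds: each optimal measure charges $(1/4+o(1))L^2$ concentric spheres, and the constant $\pi$ cannot be increased.

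**Keywords:** capacity problem, infinite linear programming, bell-shaped game, support size, functions of exponential type

## 1. Introduction

Let $X\subset\mathbb R^d$ be compact, and let $M^+(X)$ be the cone of nonnegative Borel measures on $X$. We consider the general capacity problem [2] with constant data and an even kernel $K(x-y)$, together with its dual:

$$(GCAP)\qquad \text{Minimize }\mu(X)\quad\text{subject to }\ K*\mu\ge1\text{ on }X,\quad \mu\in M^+(X),$$

$$(DGCAP)\qquad \text{Maximize }\nu(X)\quad\text{subject to }\ K*\nu\le1\text{ on }X,\quad \nu\in M^+(X).$$

After normalization, optimal solutions $\mu,\nu$ are the optimal strategies of the zero-sum game with payoff $K(x-y)$. Their slack functions are

$$F=K*\mu-1,\qquad G=1-K*\nu .$$

Lai and Wu [8] and Wu, Fang and Lin [12] solve such problems by cutting planes, with discrete measures as iterates. The convergence proof in [12] assumes that the dual slack has finitely many local extrema, that its positive extreme values stay away from zero, and that the dual weights stay away from zero. This raises a question about the problem itself. How small are the optimal slacks, and how many points do the optimal measures need?

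Karlin [7] gave a qualitative answer for analytic Pólya frequency kernels on an interval. The optimal strategies have finite supports, whose size tends to infinity as the kernel narrows.

Quantitative answers are known for a related entropy problem, the amplitude-constrained scalar Gaussian channel of Smith [9]. Abbott and Machta [1] predicted that its support size grows with exponent $4/3$, and suggested the same power of the volume in higher dimensions. Firdaus, Barletta and Dytso [5] proved the scalar lower bound. The exact scalar asymptotics were obtained in [10] and by Fan, Zou, Gao and Wang [4]. The latter authors constrain the slope of the density of atoms through a localized Fourier identity derived from the contact conditions, and theirs is the closest earlier argument to ours. These theorems concern one measure, one dimension and the Gaussian kernel.

Here we treat the primal–dual pair in any dimension, on any compact set, for kernels with $\hat K(\xi)\approx e^{-|\xi|^\beta}$ in the sense made precise in section 2. Define

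$$S(k)=\int_1^k(\beta s^{\beta-1})^2\,ds,\qquad \rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus X).$$

We show that $S(|\log(F+G)|^{1/\beta})$ behaves like a supersolution of an eikonal equation. Until it reaches $S(\infty)$, it grows at least like $\kappa\rho$, with $\kappa=\pi$ if $d\le2$ or $\beta=2$. This gives three regimes.

- If $\beta<1/2$, both slacks vanish identically beyond a fixed depth, and both measures have smooth positive densities there.
- If $\beta=1/2$, the number of support points on a dilate $L\Omega$ of a set with interior is at least exponential in $L$.
- If $\beta>1/2$, that number is at least $cL^{2\beta d/(2\beta-1)}$. For the Gaussian kernel this is $cL^{4d/3}$.

The proof uses the following mechanism. Where the slacks have size $e^{-k^\beta}$, they contain essentially no frequencies above $k$, while the measures look like Lebesgue measure at frequencies below $k$. The two therefore interact only on the sphere $|\xi|=k$. On this sphere, moving an exponential weight through $K$ acts as a translation. Primal and dual complementarity then place the minimum and the maximum of one band-limited function at a distance equal to the slope of the weight. A Bernstein inequality bounds this distance below by $\pi$.

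Section 2 gives the assumptions and three local estimates. The main theorems are proved in section 3. Section 4 proves matching bounds for the Poisson kernel on balls, and section 5 lists what remains open.

## 2. Setting and local estimates

Write $\hat K(\xi)=\int K(x)e^{-i\xi\cdot x}dx$. The following conditions are assumed throughout.

**Condition 1.** $K$ is continuous and even, $\int K=1$, and $0\le K(x)\le C(1+|x|)^{-d-\eta}$ for some $\eta>0$.

**Condition 2.** $\hat K=e^{-\omega}$, where $\omega$ is real and smooth off the origin. The function $\omega$ extends holomorphically to a cone $\{|\operatorname{Re}\zeta|>C,\ |\operatorname{Im}\zeta|<c|\operatorname{Re}\zeta|\}$, on which $\omega(\zeta)=(1+o(1))(\zeta\cdot\zeta)^{\beta/2}$ as $\zeta\to\infty$, for some $\beta>0$.

Examples are the isotropic stable densities with $0<\beta\le2$, including the Gaussian. The normalized kernels $(1+|x|^2)^{-p}$ with $p>d/2$ are examples with $\beta=1$.

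Since $K(0)>0$, the game has a positive value. By the minimax theorem, optimal pairs exist and satisfy

$$F,G\ge0\ \text{ on }X,\qquad F=0\ \text{ on }\operatorname{supp}\nu,\qquad G=0\ \text{ on }\operatorname{supp}\mu. \tag{2.1}$$

We denote by $q(D)$ the Fourier multiplier with symbol $q$, and put $A=1/\hat K$. For a smooth compactly supported $q$ vanishing near the origin,

$$q(D)\mu=(qA)(D)F,\qquad q(D)\nu=-(qA)(D)G. \tag{2.2}$$

Let $\mathcal G$ be the Gevrey class of compactly supported functions satisfying $|\partial^\alpha q|\le C^{|\alpha|+1}(\alpha!)^{4/3}$. It contains cutoff functions. Suppose that $q\in\mathcal G$, and that $P$ is holomorphic with $|P|\le M$ on a fixed complex neighborhood of $\operatorname{supp}q$. Repeated integration by parts shows that the convolution kernel of $(qP)(D)$ is bounded by

$$CM\exp(-c|y|^{3/4}). \tag{2.3}$$

Constants never depend on $X$ or on the choice of the optimal pair.

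**Lemma 2.1.** The masses $\mu(B(x,1))$ and $\nu(B(x,1))$ are uniformly bounded. So are $F$, $G$ and each of their derivatives.

*Proof.* Partition $\mathbb R^d$ into congruent cubes so small that $K(x-y)\ge c_0>0$ when $x,y$ lie in one cube. Dual feasibility gives $\nu(Q)\le1/c_0$ for each cube $Q$.

Suppose that $\mu(Q)=M$. For each cube $Q'$, let $c_{Q'}$ be the supremum of $K$ on $Q'-Q$. Remove $\mu|_Q$, and place an atom of mass $c_0^{-1}\min(1,Mc_{Q'})$ in each nonempty $Q'\cap X$. The new measure is feasible, so

$$M\le c_0^{-1}\sum_{Q'}\min(1,Mc_{Q'}).$$

The right side is $o(M)$ because $\sum c_{Q'}<\infty$. Hence $M$ is bounded, and so are $F$ and $G$.

For the derivatives, let $\psi$ be a cutoff equal to one near the origin. Then $F=\psi(D)F+((1-\psi)\hat K)(D)\mu$, and $(1-\psi)\hat K$ is a Schwartz function. The same argument applies to $G$. □

**Lemma 2.2.** As $\rho(x)\to\infty$, we have $F(x)+G(x)\to0$, and the measures $\mu(x+\cdot)$ and $\nu(x+\cdot)$ converge vaguely to Lebesgue measure.

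*Proof.* By lemma 2.1 we may pass to a subsequential limit, which satisfies (2.1) with $X=\mathbb R^d$. We first show that its slacks vanish.

Since $K*\mu\ge1$, all balls of some fixed radius have $\mu$-mass bounded below. Since $K*\nu=1$ on $\operatorname{supp}\mu$, the same holds for $\nu$. Thus there is an even $\varphi_0\in C_c^\infty$ with $\varphi_0(0)=1$ and nonnegative kernel such that $\varphi_0(D)\mu,\ \varphi_0(D)\nu\ge2c>0$. Let $\psi$ be an even cutoff equal to one near the origin, and put $\varphi=\varphi_0+(1-\varphi_0)\psi(\cdot/\delta)$. The added term changes these two functions by $O(\delta)$. For small $\delta$ we therefore have $\varphi=1$ near the origin and $\varphi(D)\mu,\ \varphi(D)\nu\ge c$.

Choose a Schwartz function $\chi_0\ge0$ with compact spectrum and with $\chi_0\ge1$ on the unit ball. For large $R$ and a small fixed $\gamma>0$, put

$$\chi(x)=\chi_0((x-x_0)/R),\qquad \theta=\psi(\cdot/R^\gamma)-\varphi.$$

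We split the identity $\int\chi F\,d\nu+\int\chi G\,d\mu=0$ into three frequency ranges. The range above $R^\gamma$ contributes $O(R^{-1})$, since all derivatives of $F$ and $G$ are bounded. By (2.2),

$$c\int\chi(F+G)\le\int G\,\big[(\theta A)(D)(\chi F)-\chi\,\theta(D)\mu\big]+O(R^{-1}).$$

The bracket equals

$$(2\pi)^{-d}\int\hat\chi_0(\zeta)e^{i\zeta\cdot(x-x_0)/R}\,s_\zeta(D)\mu\,d\zeta,$$

where

$$s_\zeta(\xi)=\theta(\xi+\zeta/R)\,e^{\omega(\xi+\zeta/R)-\omega(\xi)}-\theta(\xi).$$

This symbol is supported in $|\xi|\le CR^\gamma$. Its derivatives in $(\xi,\zeta)$ of order at most $2d+2$ are $O(R^{C\gamma-1})$. For small $\gamma$, the bracket is therefore $O\big(R^{-1/2}(1+|x-x_0|/R)^{-d-1}\big)$.

With $m(R)=\sup_{x_0}\int_{B(x_0,R)}(F+G)$, we obtain $m(R)\le CR^{-1/2}m(R)+CR^{-1}$. Hence $F=G=0$. By (2.2), $\mu$ and $\nu$ have spectrum $\{0\}$. They are translation bounded and $\int K=1$, so both equal Lebesgue measure. □

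Call an optimal pair *$k$-flat at $x$* if, for every $1\le s\le k$,

$$|F|+|G|\le e^{-s^\beta}\quad\text{on }B\big(x,(S(k)-S(s))/4\big).$$

This property implies $k'$-flatness for $1\le k'\le k$.

**Lemma 2.3.** Suppose that the pair is $k$-flat at $x$, and let $\sigma$ be $\mu$ or $\nu$.

(i) If $q\in\mathcal G$ is supported in $\{0<|p|<1\}$, then $|q(D/\lambda)\sigma(x)|\le Ce^{-c\lambda^\beta}$ for $1\le\lambda\le k$.

(ii) If $q\in\mathcal G$ is supported in $\{|p|<1\}$, then $q(D/k)\sigma(x)\to q(0)$ as $k$ and $\rho(x)$ tend to infinity. In particular, $\sigma(B(x,1/k))\le Ck^{-d}$ when both are large.

*Proof.* (i) Bounded $\lambda$ are covered by lemma 2.1. Let $q$ be supported in $|p|\le1-2\varepsilon$, and use (2.2) in the variable $z=\lambda(x'-x)$. The kernel of $q(p)A(\lambda p)$ is at most $\exp(((1-2\varepsilon)^\beta+o(1))\lambda^\beta)$. Flatness with $s=(1-\varepsilon)\lambda$ bounds the slacks by $\exp(-(1-\varepsilon)^\beta\lambda^\beta)$ on $|z|\le c\lambda^{2\beta}$. Outside this ball, (2.3) bounds the kernel by $\exp(C\lambda^\beta-c|z|^{3/4})$. These estimates give (i), uniformly over bounded families in $\mathcal G$ with a common support of the stated kind.

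(ii) Take $\varphi\in\mathcal G$ supported in the open unit ball and equal to one near $\operatorname{supp}q\cup\{0\}$. With $\lambda_j=2^{-j}k$,

$$q(\xi/k)=q(\xi/k)\varphi(\xi/\lambda_m)+\sum_{j<m}q_j(\xi/\lambda_j),\qquad q_j(p)=q(2^{-j}p)\big(\varphi(p)-\varphi(2p)\big).$$

Choose $m$ so that $M\le\lambda_m<2M$. By (i), the sum contributes $O(e^{-cM^\beta})$. By lemma 2.2, the first term contributes $q(0)+o(1)$. Now let $M\to\infty$. For the last assertion, take $q$ with a nonnegative kernel that is positive on the closed unit ball. □

## 3. Analysis of optimal measures

We compare the slacks with a barrier. Fix $0<\kappa'<\pi$ and $0<\varepsilon<1/4$. For a ball $B(x_0,L)\subset X$, put

$$Z(x)=\kappa'\Big((1-\varepsilon)L-\sqrt{\varepsilon^2L^2+|x-x_0|^2}\Big)-t_0,$$

where $t_0\ge0$ and $Z(x_0)<S(\infty)$. On the closed ball of radius $(1-\varepsilon)L$, define

$$Y=S\big(|\log(F+G)|^{1/\beta}\big),$$

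with $Y=S(\infty)$ where $F+G=0$. For large $L$, lemma 2.2 shows that $Y$ is continuous with values in $(0,\infty]$. Our aim is to prove that $Y\ge Z$.

Suppose that this fails along a sequence of problems with $L\to\infty$. Increase $t_0$ until $Y\ge Z$, with equality at some point $x_*$. After passing to a subsequence,

$$\Lambda_*:=\nabla Z(x_*)\to\Lambda,\qquad|\Lambda|\le\kappa'.$$

We call $\Lambda$ a *contact slope*. Fix an even $\theta\in\mathcal G$ that vanishes near the origin and equals one near the unit sphere. Put

$$v(p)=|p|^{\beta-2}p,\qquad b(p)=e^{-i\Lambda\cdot v(p)}.$$

**Lemma 3.1.** For each contact slope there are numbers $a_1,a_2\ge0$ with $a_1+a_2=1$, and bounded continuous real functions $H_1,H_2$ with spectra on the unit sphere, such that

$$\min H_j=H_j(0)=-a_j,\qquad H_1(t)=-\big((\theta b)(D)H_2\big)(-t). \tag{3.1}$$

If the pairs are rotation invariant about $x_0$ and $\Lambda\ne0$, then $H_2(t)$ depends only on $\Lambda\cdot t$.

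*Proof.* **Step 1. Scales and weight.** Put

$$W=-\log(F+G)(x_*),\qquad k=W^{1/\beta},\qquad\tau=\beta k^{\beta-1},\qquad h=\frac1{k\tau}=\frac1{\beta W}.$$

Lemma 2.2 gives $W\to\infty$. Where $Z\ge0$, define $k(x)$ by $S(k(x))=Z(x)$. Since $Y\ge Z$ and $|\nabla Z|<4$, the pair is $k(x)$-flat at $x$.

Both $S(k)-S(k/2)$ and $S(2k)-S(k)$ are comparable to $W\tau$. Hence $W\tau\le CL$, and $k/2\le k(x)\le2k$ on $B(x_*,cW\tau)$. On this ball the function $\Psi(x)=k(x)^\beta$ satisfies

$$F+G\le e^{-\Psi},\qquad\nabla\Psi(x_*)=\Lambda_*/\tau,\qquad|\nabla^2\Psi|\le\frac C{W\tau^2}+\frac C{\tau L}\le\frac C{W\tau^2}.$$

From now on we use the variables $y=k(x-x_*)$ and $u=hy$. We transport the slacks to the variable $y$, and multiply the transported measures by $k^d$. We retain their names, so that $A(p)$ now stands for $1/\hat K(kp)$.

Let $\mathcal B=\{|u|\le W^{9/10}\}$. On $2\mathcal B$ we have $k(x)=(1+o(1))k$ and

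$$0\le F,G,\qquad F+G\le\exp\big(-W-\Lambda_*\cdot u+C|u|^2/W\big). \tag{3.2}$$

By lemma 2.3, unit balls centered in $2\mathcal B$ have bounded $\mu$- and $\nu$-mass. All other unit balls have mass $O(W^{d/\beta})$. Consequently, for a fixed large $m$ and symbols $s$ supported in a fixed ball,

$$|s(D)\mu|+|s(D)\nu|\le C\|s\|_{C^m}\quad\text{on }\tfrac32\mathcal B. \tag{3.3}$$

Lemma 2.3 also shows that $q(D)\mu$ and $q(D)\nu$ tend uniformly to $q(0)$ on $2\mathcal B$, for every $q\in\mathcal G$ supported in the open unit ball.

Define

$$\chi(y)=\chi_0(hy),\qquad\chi_0(u)=\exp\big(\Lambda_*\cdot u-W^{-2/3}|u|^2\big),\qquad T=\int_{\mathcal B}\chi(F+G)\,dy.$$

The integral of $\chi$ is $e^{o(W)}$, and its integral outside $\frac12\mathcal B$ is at most $\exp(-W^{11/10})$.

**Step 2. High frequencies.** Let $\varphi\in\mathcal G$ be radial and equal to one near the closed unit ball. By condition 2 and Cauchy's estimates, the symbol $(1-\varphi)/A$ and its derivatives up to order $d+1$ have $L^1$ norm at most $e^{-(1+2c)W}$. Hence

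$$\|F-\varphi(D)F\|_\infty+\|G-\varphi(D)G\|_\infty\le e^{-(1+c)W}. \tag{3.4}$$

Evaluate this at $y=0$. By (2.3) and (3.2), the region $|u|>1$ contributes $o(e^{-W})$ to $\varphi(D)(F+G)(0)$. It follows that

$$T\ge ce^{-W}. \tag{3.5}$$

Next choose cutoffs $\varphi_1$, equal to one near the closed unit ball, and $\varphi_2$, equal to one near the origin, such that $\varphi=1$ near $\operatorname{supp}\varphi_1+\operatorname{supp}\varphi_2$. Let $\|\cdot\|_*$ denote the sum of the suprema over all unit lattice cubes. The explicit Gaussian formula for $\hat\chi$ gives $\|\chi-\varphi_2(D)\chi\|_*\le e^{-cW^2}$. The operator $1-\varphi(D)$ annihilates the product of $\varphi_1(D)F$ and $\varphi_2(D)\chi$. Using (3.4) for $\varphi_1$, we obtain

$$\|\chi F-\varphi(D)(\chi F)\|_*\le e^{-(1+c')W}. \tag{3.6}$$

The same estimate holds for $G$.

**Step 3. Two correlations.** Define

$$\Phi_1(t)=\frac1T\int(\chi F)(z-t)\,d\nu(z),\qquad\Phi_2(t)=\frac1T\int(\chi G)(z-t)\,d\mu(z).$$

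By (2.1), $\Phi_j(0)=0$ and $\Phi_j\ge-o(1)$. By (3.5) and (3.6), $\Phi_j-\varphi(D)\Phi_j\to0$ uniformly. Moreover,

$$q(D)\Phi_1(t)=\frac1T\int(\chi F)(y)\,(q(D)\nu)(y+t)\,dy, \tag{3.7}$$

and the analogous formula holds for $\Phi_2$.

By (3.3), the functions $\varphi(D)\Phi_j$ and their gradients are bounded on $|t|\le W$. They are $O(W^{d/\beta})$ everywhere. Along a subsequence, $\Phi_j$ therefore converges locally uniformly and in $\mathcal S'$ to a bounded nonnegative function that vanishes at the origin. Since $\varphi$ is arbitrary, the spectrum of the limit lies in the closed unit ball.

Let $a_1=\lim T^{-1}\int\chi F$ and $a_2=\lim T^{-1}\int\chi G$, so that $a_1+a_2=1$. For $q\in\mathcal G$ supported in the open unit ball, (3.7) gives $q(D)\Phi_j\to a_jq(0)$. Thus the limits have the form $a_j+H_j$, where $H_j$ has spectrum on the unit sphere. This proves the first part of (3.1).

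In the rotation invariant case, $\Lambda\ne0$ implies $|x_*-x_0|\ge cL\ge cW\tau$. The radial direction is then $-\Lambda/|\Lambda|+o(1)$ throughout $2\mathcal B$. The gradient of $\varphi(D)\mu$ is radial and bounded on $\frac32\mathcal B$. By (3.7), the derivatives of $H_2$ orthogonal to $\Lambda$ vanish.

**Step 4. Moving the weight through the kernel.** We claim that, for $q\in\mathcal G$ supported away from the origin,

$$\int G\,(qA)(D)(\chi F)\,dy=\int\chi G\,(qb)(D)\mu\,dy+o(T). \tag{3.8}$$

By (2.3), the kernel $a(z)$ of $qA$ is bounded by $\exp(CW-c|z|^{3/4})$. Together with the decay of $\chi$, this shows that the complement of $\mathcal B$ contributes $o(T)$ to both sides.

Put $g=|\nabla\log\chi_0(u)|$. Cauchy's estimate on a polydisc of radius $\sqrt{|\alpha|}$ gives

$$|\partial^\alpha\chi_0(u)|\le C^{|\alpha|}(\alpha!)^{1/2}e^{g^2}\chi_0(u),\qquad g^2\le2\pi^2+8W^{-4/3}|u|^2. \tag{3.9}$$

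In the integral $\int a(z)\chi(y-z)F(y-z)\,dz$, expand $\chi(y-z)$ in a Taylor polynomial of degree $N-1$, where $N=\lceil W\rceil$. The remainder contributes at most

$$e^{O(W)}h^N(N!)^{-1/2}(N!)^{4/3}=\exp\big(-(\tfrac16+o(1))W\log W\big),$$

which is negligible even after integration over $\mathcal B$. By (2.2), the polynomial contributes

$$\sum_{|\alpha|<N}\frac{\partial^\alpha\chi_0(u)}{\alpha!}\,s_\alpha(D)\mu(y),\qquad s_\alpha=A^{-1}(-ih\partial)^\alpha(qA). \tag{3.10}$$

Condition 2 gives $h\nabla\log A\to v$ uniformly on a complex neighborhood of $\operatorname{supp}q$. Hence $s_\alpha\to q\cdot(-iv)^\alpha$ in $C^m$ for each fixed $\alpha$.

We also need a bound that is uniform in $\alpha$. For $|\gamma|\le N$, Cauchy's estimate on a polydisc of radius $ch|\gamma|$ gives $|A^{-1}(h\partial)^\gamma A|\le C^{|\gamma|}$ on a fixed complex neighborhood. Since $h|\gamma|\le C$, we have $\|(h\partial)^\gamma q\|_{C^m}\le C^{|\gamma|+1}(\gamma!)^{1/3}$. Leibniz's rule yields

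$$\|s_\alpha\|_{C^m}\le C^{|\alpha|+1}(\alpha!)^{1/3}.$$

By (3.3) and (3.9), the terms of (3.10) are thus dominated by $e^{g^2}\chi\,C^{|\alpha|+1}(\alpha!)^{-1/6}$, which is summable in $\alpha$.

On $|u|\le W^{1/2}$, the factor $e^{g^2}$ is bounded and $\partial^\alpha\chi_0/\chi_0\to\Lambda^\alpha$ uniformly. There (3.10) equals $\chi\cdot((qb)(D)\mu+o(1))$. On the rest of $\mathcal B$, (3.2) gives $e^{g^2}\chi G\le\exp(-W-cW^{1/3})$, so this region contributes $o(T)$. This proves (3.8).

Finally take $q(p)=\theta(p)e^{-ip\cdot t}$. By (2.2), (3.7) and transposition, the left side of (3.8) is $-T\,\theta(D)\Phi_1(t)$. The main term on the right is $T\,((\theta b)(D)\Phi_2)(-t)$. Passing to the limit completes the proof of (3.1). □

We now use two classical results. First, finite sets and the circle in $\mathbb R^2$ are sets of spectral synthesis; the case of the circle is due to Herz [6]. This means that an $L^1$ kernel whose transform vanishes on the set annihilates every bounded function with spectrum in the set. Second, a real entire function $w$ of exponential type at most one, with $|w|\le M$ on $\mathbb R$, satisfies $w'^2+w^2\le M^2$ on $\mathbb R$ [3].

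**Theorem 3.2.** Assume conditions 1 and 2. There is $\kappa=\kappa(d,\beta)\in(0,\pi]$, equal to $\pi$ if $d\le2$ or $\beta=2$, with the following property. For every $\varepsilon>0$ there is $\rho_0=\rho_0(K,\varepsilon)$ such that every optimal pair on every compact set $X$ satisfies

$$F(x)+G(x)\le e^{-k^\beta}\quad\text{whenever }\rho(x)\ge\rho_0,\ \ k\ge1,\ \ S(k)\le(\kappa-\varepsilon)\rho(x). \tag{3.11}$$

For a rotation invariant pair on a ball of radius $L$, (3.11) holds with $\kappa=\pi$, for all $d$ and $\beta$, at the points where also $\rho(x)\ge\varepsilon L$.

*Proof.* We bound contact slopes from below. For $|\Lambda|\le\pi$, the kernel of $\theta(b-1)$ has $L^1$ norm at most $C_0|\Lambda|$, where $C_0$ depends only on $d$ and $\beta$. Hence

$$|H_1(t)+H_2(-t)|\le C_0|\Lambda|\,\|H_2\|_\infty.$$

Suppose that $C_0|\Lambda|<1/2$. Then $-a_2\le H_2\le a_1+\frac12\|H_2\|_\infty$, so $\|H_2\|_\infty\le2$. At $t=0$ we obtain $1=a_1+a_2<1$, a contradiction. Thus $|\Lambda|\ge\min(\pi,1/(2C_0))$.

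The symbols $b(p)$ and $e^{-i\Lambda\cdot p}$ agree on the unit sphere, and agree everywhere if $\beta=2$. In the rotation invariant case, the spectrum of $H_2$ consists of at most two points. So in that case, and also when $d\le2$ or $\beta=2$, relation (3.1) becomes

$$H_1(t)=-H_2(-t-\Lambda).$$

Consequently $H_2$ attains its minimum $-a_2$ at $0$ and its maximum $a_1$ at $-\Lambda$. Restrict $2H_2-a_1+a_2$ to the line through these points, parametrized by arc length. The restriction $w$ has type at most one, satisfies $|w|\le1$, and passes from $-1$ to $1$. Since $\arcsin w$ is 1-Lipschitz, we get $|\Lambda|\ge\pi$.

In each case no contact slope exists when $\kappa'<\kappa$. Hence $Y\ge Z$ for all large $L$.

To deduce (3.11), take $x_0=x$ and $L=\rho(x)$. Take $\kappa'$ close to $\kappa$ and the rounding parameter of the barrier small, and choose $t_0$ so that $Z(x_0)=S(k)$. For a ball and $\beta\ge1/2$, center the barrier at the center of the ball and take $t_0=0$. For $\beta<1/2$, the first assertion already gives $F=G=0$ at large depth, because $S(\infty)<\infty$. □

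Let $v_d$ be the volume of the unit ball and $j_d^2$ its first Dirichlet eigenvalue. The test functions in the next proof are of the classical kind used for quadrature weights and covering radii; see Yudin [13].

**Theorem 3.3.** Assume conditions 1 and 2, and let $\sigma$ be an optimal solution of (GCAP) or (DGCAP).

(i) If $\beta<1/2$, there is $\rho_1=\rho_1(K)$ such that, on $\{\rho>\rho_1\}$, both slacks vanish and $\sigma$ has a positive $C^\infty$ density. The density tends to one as $\rho\to\infty$.

(ii) Let $\beta\ge1/2$ and $0<\varepsilon<\kappa$, and define $k$ by $S(k)=(\kappa-\varepsilon)\rho(x)$. If $\rho(x)$ is sufficiently large, then $\operatorname{supp}\sigma$ meets $B(x,(2j_d+\varepsilon)/k)$, and

$$\sigma(\{x\})\le(1+\varepsilon)\,v_d^{-1}(4\pi/k)^d.$$

(iii) Let $X=L\Omega$, where $\Omega$ is compact with nonempty interior. If $\beta>1/2$, then

$$\liminf_{L\to\infty}\frac{\#\operatorname{supp}\sigma}{L^{2\beta d/(2\beta-1)}}\ \ge\ \frac{v_d}{(4\pi)^d}\int_\Omega\left(\frac{(2\beta-1)\kappa}{\beta^2}\operatorname{dist}(x,\mathbb R^d\setminus\Omega)\right)^{d/(2\beta-1)}dx.$$

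If $\beta=1/2$, then $\#\operatorname{supp}\sigma\ge\exp((4\kappa d\,r_\Omega-o(1))L)$, where $r_\Omega$ is the inradius of $\Omega$.

*Proof.* The function $\rho$ is 1-Lipschitz and $\kappa<4$. By theorem 3.2, the pair is therefore $k$-flat at $x$ whenever $\rho(x)$ is large and $S(k)\le(\kappa-\varepsilon)\rho(x)$.

If $\beta<1/2$, this holds for every $k$ beyond a fixed depth. Lemma 2.3(i) then shows that the dyadic frequency pieces of $\sigma$, and all their derivatives, are summable there. Lemma 2.3(ii) identifies the limit of the density. This proves (i).

For (ii), let $\hat w\in\mathcal G$ be real, even and supported in $\{|p|<1/2\}$. Apply lemma 2.3(ii) to the kernel $(r^2-|y|^2)w(y)^2$. If $r>2j_d$, the integral of this kernel is positive when $\hat w$ approximates the first Dirichlet eigenfunction of that ball. So $\sigma$ must charge $B(x,r/k)$.

The kernel $w^2$ gives

$$k^d\sigma(\{x\})\,w(0)^2\le\int w^2+o(1).$$

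Letting $\hat w$ approximate the indicator of the same ball proves the mass bound.

For (iii), we may assume that the support is finite. Then its cardinality is $\int\sigma(\{x\})^{-1}d\sigma(x)$. Insert the mass bound from (ii), use lemma 2.2 on compact subsets of the interior of $\Omega$, and let $\varepsilon\to0$. □

## 4. An example with matching bounds

Let

$$P_t(x)=c_d\,t\,(t^2+|x|^2)^{-(d+1)/2}$$

be the Poisson kernel, and take $K=P_1$. Then $\hat K=e^{-|\xi|}$, $\beta=1$ and $S(k)=k-1$.

For $d=1$ this is the Cauchy kernel, which is not a Pólya frequency function. For $d=2$, (GCAP) asks for the least positive charge on a plate that produces a prescribed minimum normal field on a parallel copy of the plate.

**Theorem 4.1.** Let $d\ge1$ and $K=P_1$, and let $X$ be the closed ball of radius $L$ about the origin. Every optimal solution of (GCAP) or (DGCAP) is carried by finitely many concentric spheres. For fixed $s\in[0,1]$, the number of charged spheres with radius at least $sL$ is

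$$\tfrac14(1-s)^2L^2+o(L^2).$$

For rotation invariant optimal pairs and fixed $s\in(0,1)$,

$$\max_{|x|\le sL}(F+G)=\exp\big(-\pi(1-s)L+o(L)\big).$$

*Proof.* Averaging over the orthogonal group preserves optimality and the set of charged radii. We may therefore assume that the pair is rotation invariant.

As functions of the radius, $F$ and $G$ are real analytic and have nonzero limits at infinity. So each measure charges finitely many spheres. Let $n_\sigma(r)$ count the radii of $\sigma$ that exceed $r$.

Since $\nu$ is supported in the ball, $G'(L)>0$, and hence $G(L)>0$. Zeros of either slack in $(0,L)$ have even order. Counting zeros greater than $r>0$ with multiplicity, we obtain

$$m_F(r)\ge2n_\nu(r)-1,\qquad m_G(r)\ge2n_\mu(r). \tag{4.1}$$

**Step 1. Extension to a strip.** For $\sigma\in\{\mu,\nu\}$, let $U(r,t)=P_t*\sigma$, and put

$$V(r,y)=\frac12\int_{1-y}^{1+y}U(r,t)\,dt-y,\qquad f_\sigma=V_y+iV_r,\qquad r>0,\ |y|<1.$$

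Then $f_\mu(r,0)=F(r)$, $f_\nu(r,0)=-G(r)$ and $\operatorname{Re}(1+f_\sigma)>0$. Since $V$ is harmonic in $d+1$ variables,

$$(\partial_r+i\partial_y)f_\sigma=-i\,\frac{d-1}r\operatorname{Im}f_\sigma. \tag{4.2}$$

Thus $f_\sigma$ is a generalized analytic function of $z=r+iy$ in the sense of [11]. It is real analytic, and (4.2) forces its leading Taylor term at a zero to be $c(z-z_0)^m$. Its zeros are therefore isolated and have positive index.

Away from the radii of $\sigma$, the function extends real analytically across $y=1$. On that line,

$$\operatorname{Re}f_\sigma=\tfrac12U(r,2)-1,\qquad\partial_r\big(r^{d-1}\operatorname{Im}f_\sigma\big)=\tfrac12r^{d-1}\big(U_t(r,0)-U_t(r,2)\big)>0. \tag{4.3}$$

The inequality follows from $\partial_tP_t(x)=c_d(|x|^2-dt^2)(t^2+|x|^2)^{-(d+3)/2}$.

Let $a>0$ be a radius of $\sigma$, with surface density $w$. Rescaling about a point of that sphere turns it into a hyperplane, and gives

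$$f_\sigma(z)\sim\frac w{2\pi i\,(z-a-i)}\qquad\text{as }z\to a+i\text{ within the strip}.$$

Finally, $f_\sigma\to-1$ as $r\to\infty$, and $\operatorname{Im}f_\sigma(r,1)<0$ beyond the largest radius.

**Step 2. The argument principle.** For generic $r$, let $\Delta_\sigma(r)$ be the increase of $\arg f_\sigma(r,y)$ as $y$ goes from $0$ to $1$. Let $s_\sigma(r)\in(-\pi,\pi)$ be the principal argument of $-f_\sigma(r,1)$.

Follow the line $y=1$ from $+\infty$ leftwards to $r$, passing below its poles and zeros. The argument increases by $\pi/2$ before the first pole, and by $\pi$ at each pole. By (4.3), the path crosses the real axis exactly once between consecutive poles, so each such interval adds at most $\pi$. Including the final partial interval, the total increase is at most $2\pi n_\sigma(r)+s_\sigma(r)$.

On $y=0$, passing rightwards above a zero of order $m$ contributes $-m\pi$. Apply the argument principle on $[r,\infty)\times[0,1]$ to both functions. By (4.1), the counting terms cancel, leaving

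$$\Delta_\mu(r)+\Delta_\nu(r)\le\pi+s_\mu(r)+s_\nu(r).$$

The increase of $\arg(1+f_\sigma)$ on the same vertical segment is its principal value at $y=1$. By lemma 2.2, $U(r,2)\to1$ as $L-r\to\infty$. By (4.3), this principal value is then $-s_\sigma(r)+o(1)$.

Now define

$$I(r)=\int_0^1\log\big|f_\mu(1+f_\mu)f_\nu(1+f_\nu)\big|\,dy.$$

This function is continuous, and is differentiable outside a locally finite set. By (4.2), $I'(r)$ equals the increase of the argument of the product, up to an error $O(1/r)$. Thus $I'\le C$ for $r\ge1$, and

$$I'(r)\le\pi+o(1)+O(1/r)\qquad\text{as }L-r\to\infty.$$

For $L+C\le r\le2L$, lemma 2.1 gives $|f_\sigma|\ge1/2$. Also $|1+f_\sigma|\ge\frac12U(r,1+y)\ge cL^{-d-1}$ there. So $I\ge-C\log L$ on that range. Integrating leftwards gives

$$I(r)\ge-\pi(L-r)_+-o(L)\qquad\text{uniformly for }1\le r\le2L. \tag{4.4}$$

**Step 3. The size of $f_\sigma$.** Lemma 2.1 gives $|f_\sigma|\le C(1-y)^{-d}$ for $0\le y<1$. We claim that, if $|F|+|G|\le e^{-k}$ on $B(x,\sqrt k)$ and $|x|=r$, then

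$$\log|f_\sigma(r,y)|\le-(1-y)k+o(k)+C\log\frac2{1-y}. \tag{4.5}$$

Indeed, $V_y$ and $\nabla_xV$ are obtained from the corresponding slack, up to sign, by the multipliers $\cosh(y|\xi|)$ and $i\xi\sinh(y|\xi|)/|\xi|$. Split them with a cutoff in $\mathcal G$, dilated to equal one on $|\xi|\le k$ and to vanish outside $|\xi|\le(1+\delta)k$.

By (2.3), the low-frequency part is at most $\exp(y(1+\delta)k-k+o(k))$. For $y\le1-\delta$, the high-frequency part can be estimated directly from $\sigma$, and is at most $\exp(-(1-y)k+o(k))$. For $y>1-\delta$, use the initial bound on $f_\sigma$. Letting $\delta\to0$ proves (4.5).

Theorem 3.2 permits $k=\pi(L-r)-o(L)$ in (4.5). The resulting upper bounds for $f_\mu$ and $f_\nu$ together match the lower bound (4.4). Hence each of them is asymptotically attained:

$$\sup_{1\le r\le2L}\int_0^1\Big|\log|f_\sigma(r,y)|+\pi(1-y)(L-r)_+\Big|\,dy=o(L). \tag{4.6}$$

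This proves the assertion about $\max(F+G)$. Its upper bound is theorem 3.2. A strictly larger exponential rate would contradict (4.6), by (4.5) applied at $r=sL-\sqrt k$.

**Step 4. Counting the spheres.** In the sense of distributions on the strip, (4.2) gives

$$\Delta\log|f_\sigma|=2\pi\sum_{z_0}m_{z_0}\delta_{z_0}+\operatorname{div}e,\qquad|e|\le C/r,$$

where the sum runs over the zeros, with their multiplicities.

Test this identity with $\zeta(r/L)\zeta_1(r)\zeta_2(y)$, where all three factors are smooth and nonnegative. We take $\zeta$ to vanish near $[2,\infty)$. We take $\zeta_1=0$ on $[0,1]$ and $\zeta_1=1$ on $[2,\infty)$. We take $\zeta_2$ supported in $(-1,1)$, with $\zeta_2(0)=1$.

Each radius of the other measure, except possibly $L$, is at least a double real zero of $f_\sigma$. Using (4.6) and the symmetry in $y$, we find that the radii $r_j$ of either measure satisfy

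$$\sum_{r_j\ge2}\zeta(r_j/L)\le\frac{L^2}2\int_0^1\zeta(s)(1-s)\,ds+o(L^2). \tag{4.7}$$

Suppose that a slack has $M$ zeros in $[0,2]$. As a function of $r$, it is holomorphic and uniformly bounded on $|\operatorname{Im}r|\le1/2$. Division by a Blaschke product bounds it by $Ce^{-cM}$ on a fixed complex neighborhood of $[0,4]$. The expansion

$$V=\sum_{j\ge0}\frac{y^{2j+1}}{(2j+1)!}(-\Delta_x)^jV_y(\cdot,0)$$

then gives $|f_\sigma(3,y)|\le Ce^{-cM}$ for $0\le y\le c$. By (4.6), $M=O(L)$. So the radii below $2$ do not affect (4.7).

For the reverse inequality, let $r/L$ stay in a compact subset of $(0,1)$. By theorem 3.2, the pair is $k$-flat at $re_1$ for $k=(\pi-\varepsilon)(L-r)$. Apply lemma 2.3(ii) to the kernel $(\ell^2-z_1^2)w(z)^2$, where $z\in\mathbb R^d$ and $\ell>\pi$. Its integral is positive for a suitable $\hat w\in\mathcal G$ concentrated near the first coordinate diameter of $\{|p|<1/2\}$, because that segment has first Dirichlet eigenvalue $\pi^2$.

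Suppose that no radius were within $(\ell+\varepsilon)/k$ of $r$. Then the rescaled support would meet the slab $|z_1|<\ell$ only where $|z|\ge c\sqrt{kr}\ge cL$. Since $w$ decays rapidly, this contradicts lemma 2.3(ii). Consecutive radii near $r$ therefore differ by at most $(2+o(1))/(L-r)$.

Together with (4.7), this shows that $L^{-2}\sum_j\delta_{r_j/L}$ converges weakly to $\frac12(1-s)\,ds$ on $[0,1]$. □

In particular, the constant $\pi$ in theorem 3.2 cannot be increased, in any dimension. For $d=1$, theorems 3.3 and 4.1 show that every optimal strategy of the Cauchy game on $[-L,L]$ has $(1/2+o(1))L^2$ atoms. So the constant in theorem 3.3(iii) is attained.

## 5. Conclusion

For constant data and kernels satisfying conditions 1 and 2, the distance to the boundary controls the optimal slacks, the holes in the optimal supports, and the masses of the atoms. The estimates hold on arbitrary compact sets and use no total positivity. They also quantify the difficulty of the nondegeneracy assumptions in [12]. For $\beta>1/2$, the optimal slacks at depth $\rho$ are at most $\exp(-c\rho^{\beta/(2\beta-1)})$. For $\beta<1/2$, no finitely supported solution exists once $X$ contains a sufficiently larg ball, although the kernel is $C^\infty$.

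Matching bounds have been proved here only for the Poisson kernel on balls. In particular, we have not shown that $\beta<1/2$ is necessary for the slacks to vanish in the interior. For $d\ge3$ and $\beta\ne2$, the value $\kappa=\pi$ remains unproved on general sets, because spheres in these dimensions are not sets of spectral synthesis.
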